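\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks[2]

\begin{document}

\title{When is the terminal perturbation condition sufficient?\\ A sharp criterion for non-convex generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We consider the minimization of a quadratic $g$-expectation over terminal conditions that are subject to pointwise bounds and to a constraint on a second $g$-expectation. The terminal perturbation method gives a necessary condition of Neyman--Pearson type, and we ask for which pairs of generators it is also sufficient. For the shortfall cost and generators $f(z)$, $g(z)$ with Lipschitz gradients, it is sufficient for all horizons and data if and only if $f+\frac c2|z|^2$ and $g-\frac c2|z|^2$ are both convex for some real number $c$. Every other pair has, for suitable data, a strict local minimizer that is not optimal. The positive part includes existence and extends to nonlinear costs and to random generators that depend on $y$. Applications are given to partial hedging, fundraising and randomized tests for non-convex $g$-probabilities.

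\textbf{AMS subject classifications.} 93E20, 60H10, 90C26, 62F03

\section{Introduction}
An agent who assesses risk with one nonlinear expectation and is charged according to another is led to the problem
\begin{equation}\label{P}
\left\{\begin{aligned}\inf_{\xi\in U}&\ J(\xi):=\cE_f[h(\xi)]\\ s.t.&\ \cE_g[\xi]\le\pi_0,\end{aligned}\right.
\qquad U=\{\xi\in L^\infty(\cF_T):X\le\xi\le Y\}.
\end{equation}
Here $\cE_f$ and $\cE_g$ are $g$-expectations in the sense of Peng \cite{peng}, defined by backward stochastic differential equations (BSDEs). The basic cost is the shortfall $h(\xi)=H-\xi$ relative to a claim $H$. It appears in partial hedging and, with $X=0$ and $H=Y=1$, in hypothesis testing.

El Karoui, Peng and Quenez \cite{EPQ} treated problems of this type under convexity assumptions by perturbing the terminal condition. Ji and Peng \cite{JP} obtained necessary conditions without convexity, and Ji and Zhou \cite{JZ} derived a Neyman--Pearson lemma for Lipschitz generators. Luo, Schied and Xue \cite{LSX} extended the method to quadratic generators. Their necessary condition does not need convexity, but they prove existence and sufficiency only when $f$, $g$ and $h$ are all convex.

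Related theories make the same restriction. Sun and Ji \cite{SJ} prove the existence of optimal tests between two general convex expectations and find their form. Problem \eqref{P} also underlies the BSDEs with weak terminal condition of Bouchard, Elie and R\'eveillac \cite{BER}. For nonlinear constraints, Dumitrescu \cite[Proposition 4.1]{D} obtains an optimal control under convexity or concavity assumptions on each ingredient separately.

In this paper, we ask for which pairs $(f,g)$ the necessary condition of \cite{LSX} characterizes the optimal solutions. The generators in \cite{LSX} have Lipschitz gradients, a property used there to estimate the variational equations. It also implies that the number
\[
c(g)=\max\{c\in\R:\ z\mapsto g(z)-\tfrac c2|z|^2\text{ is convex}\}
\]
is well defined. Our main result, Theorem \ref{sharp}, concerns the shortfall cost and deterministic generators that depend only on $z$. It states that the necessary condition is sufficient for all horizons and data if and only if
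\begin{equation}\label{crit}
c(f)+c(g)\ge0 .
\end{equation}
Thus the convexity of one generator can compensate for the non-convexity of the other. However, the two worst curvatures must be compared even if they occur in different directions. The inf-convolution of Barrieu and El Karoui \cite{BEK} would suggest the weaker condition that $z\mapsto f(w-z)+g(z)$ be convex for every $w$. This turns out not to be enough when the Brownian motion has dimension two or more.

The positive part, Theorem \ref{suff}, is more general. It gives existence and sufficiency for random generators that may depend on $y$, under one differential inequality for $h$. Its proof uses the exponential change of variable, which is classical for quadratic BSDEs \cite{K}; see also \cite{LRZ}. The resulting inequality is a form of Antczak's $(p,r)$-invexity \cite{A}, and the passage from such inequalities to sufficiency is Hanson's argument \cite{H}.

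Most of the work lies in the converse, where an arbitrary pair violating \eqref{crit} is given and only the data may be chosen. We construct a perturbation that is created while the ratio of the two adjoint processes is extreme, so that only one generator contributes to its cost. We then steer this ratio back to the Neyman--Pearson threshold.

Section 2 contains the model and the two theorems. In Section 3 we return to the four applications of \cite{LSX}, and show that an optimal test may fail to exist when \eqref{crit} is violated.

\section{Problem formulation and main results}

\subsection{Notation}
Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)_{t\ge0}$, and let $T>0$. We write $\mathcal S^\infty$ for the bounded continuous adapted processes on $[0,T]$, BMO for the integrands of BMO martingales, and $I_A$ for the indicator of $A$. For $a\in\R$ put
\[
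\psi_a(x)=(e^{ax}-1)/a,\qquad\psi_0(x)=x .
\]
Each $\psi_a$ is strictly increasing, vanishes at $0$, and satisfies
\begin{equation}\label{shift}
\psi_a(x')-\psi_a(x)=e^{ax}\psi_a(x'-x).
\end{equation}

\subsection{Assumptions and model formulation}
We use the regularity conditions of \cite{LSX}.

\begin{assumption}\label{Ag}
The generator $g(\omega,t,y,z)$ is progressively measurable and continuously differentiable in $(y,z)$. For some $C>0$,
\[
|g|\le C(1+|y|+|z|^2),\qquad |g_y|\le C,\qquad |g_z|\le C(1+|z|),
\]
and $g_y$, $g_z$ are $C$-Lipschitz in $y$ and in $z$.
\end{assumption}

\begin{assumption}\label{Ah}
The cost $h(\omega,x)$ is $\cF_T$-measurable in $\omega$ and differentiable in $x$. Moreover, $h(\cdot,0)$ and $h_x$ are bounded, and $h_x$ is Lipschitz in $x$, uniformly in $\omega$.
\end{assumption}

The following facts hold under Assumption \ref{Ag}; see \cite{K,BE}. For $\xi\in L^\infty(\cF_T)$, the BSDE
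\[
y(t)=\xi+\int_t^Tg(s,y(s),z(s))\,ds-\int_t^Tz(s)\,dW_s
\]
has a unique solution in $\mathcal S^\infty\times\mathrm{BMO}$. Its norms are bounded in terms of $C$, $T$ and $\|\xi\|_\infty$, and the comparison theorem holds. We set $\cE_g[\xi]=y(0)$. The \emph{adjoint process of $g$ at $\xi$} is the positive solution of
\[
dm(t)=m(t)\big(g_y(t,y(t),z(t))\,dt+g_z(t,y(t),z(t))\,dW_t\big),\qquad m(0)=1 .
\]
Recall also that the stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale \cite[Theorem 2.3]{Kaz}.

In \eqref{P} we always assume that $X\le Y$ belong to $L^\infty(\cF_T)$ and that $\cE_g[X]<\pi_0<\cE_g[Y]$. This is the problem of \cite{LSX} with $\alpha=0$, as in their sufficiency result and their applications. A feasible $\xi^*$ is a \emph{local solution} if it minimizes $J$ over the feasible points of some $L^\infty$-neighborhood of $\xi^*$. It is \emph{strict} if it is the only minimizer there.

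\begin{definition}\label{crt}
Let $\xi^*$ be feasible, let $n$ be the adjoint process of $f$ at $h(\xi^*)$, and let $m$ be that of $g$ at $\xi^*$. We call $\xi^*$ \emph{critical} if there is $v\ge0$ such that $v(\cE_g[\xi^*]-\pi_0)=0$ and
\[
\xi^*=X\ \text{ on }\{vm(T)+h_x(\xi^*)n(T)>0\},\qquad \xi^*=Y\ \text{ on }\{vm(T)+h_x(\xi^*)n(T)<0\}.
\]
\end{definition}
This is the condition of \cite[Theorem 2.7]{LSX}, with the multipliers normalized as in their Proposition 2.12. The displayed property is equivalent to
\begin{equation}\label{VI}
E\big[(vm(T)+h_x(\xi^*)n(T))(\xi-\xi^*)\big]\ge0\qquad\text{for all }\xi\in U .
\end{equation}

\subsection{Existence and sufficiency}
The following notion takes the place of convexity.

\begin{definition}
A real number $a$ is an \emph{exponent} of $g$ if there is $a_0\in\R$ such that, for all $\xi,\eta\in L^\infty(\cF_T)$,
\begin{equation}\label{tangent}
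\psi_{a_0}\big(\cE_g[\xi+\eta]-\cE_g[\xi]\big)\ge E[m(T)\psi_a(\eta)],
\end{equation}
where $m$ is the adjoint process of $g$ at $\xi$.
\end{definition}

If $g$ does not depend on $y$, let $c(g)$ be the largest $c\in\R$ such that $g(\omega,t,\cdot)-\frac c2|\cdot|^2$ is convex for almost all $(\omega,t)$. Lemma \ref{exp} below shows that $c(g)$ is then an exponent, and that every generator satisfying Assumption \ref{Ag} has one.

\begin{theorem}\label{suff}
Let $f$ and $g$ satisfy Assumption \ref{Ag} and have exponents $a$ and $b$. Let $h$ satisfy Assumption \ref{Ah} and, almost surely,
\begin{equation}\label{hcond}
h_{xx}+a\,h_x^2-b\,h_x\ge0\qquad\text{a.e. on }[X,Y].
\end{equation}
Then \eqref{P} has an optimal solution, and the optimal solutions, the local solutions and the critical points coincide. If the inequality in \eqref{hcond} is strict, the optimal solution is unique.
\end{theorem}

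The convex case corresponds to $a=b=0$. We first establish the supply of exponents.

\begin{lemma}\label{exp}
Let $g$ satisfy Assumption \ref{Ag}.
\begin{enumerate}
\item[(i)] If $g$ does not depend on $y$, then $c(g)$ is an exponent.
\item[(ii)] The number $-(2C+1)e^{7CT}$ is always an exponent.
\item[(iii)] For every $M>0$ there is $K$ such that, whenever $\|\eta\|_\infty\le M$,
\[
\big|\cE_g[\xi+\eta]-\cE_g[\xi]-E[m(T)\eta]\big|\le KE[m(T)\eta^2].
\]
\end{enumerate}
In particular, $\cE_g$ is strictly monotone and is continuous under bounded convergence in probability.
\end{lemma}

\begin{proof}
Let $(y,z)$ and $(y+\Delta,z+w)$ be the solutions with terminal values $\xi$ and $\xi+\eta$. Evaluate $g_y$ and $g_z$ along $(y,z)$, and set
\[
R=g(t,y+\Delta,z+w)-g(t,y,z)-g_y\Delta-g_z\cdot w,\qquad\beta_t=\exp\int_0^tg_y\,ds .
\]
Let $Q$ be the probability with density $m(T)/\beta_T$. Then $d\Delta=-(g_y\Delta+R)\,dt+w\,dW^Q$ for a $Q$-Brownian motion $W^Q$.

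Take $a(t)=a_0e^{\lambda t}$ and $\Phi(t,x)=\psi_{a(t)}(x)$. We have $\Phi_t=-\lambda(\Phi-x\Phi_x)$ and $\Phi_{xx}=a(t)\Phi_x$. By It\^o's formula, the $Q$-drift of the bounded process $\beta_t\Phi(t,\Delta_t)$ is
\begin{equation}\label{drift}
\beta_t\Big[(g_y-\lambda)(\Phi-\Delta\Phi_x)+\Phi_x\big(\tfrac12a(t)|w|^2-R\big)\Big].
\end{equation}
If this is nonpositive, the process is a $Q$-supermartingale, and \eqref{tangent} holds with $a=a(T)$.

For (i), take $\lambda=0$ and $a_0=c(g)$, and note that $g_y=0$ and $R\ge\frac12c(g)|w|^2$.

For (ii), changing first $z$ and then $y$ gives
\[
R\ge-\tfrac C2|w|^2-C|\Delta|\min(2,|\Delta|+|w|)\ge-C|w|^2-2C\min(|\Delta|,\Delta^2).
\]
Take $a_0=-(2C+1)$ and $\lambda=7C$, and write $k=-a(t)\ge2C+1$. The elementary inequality $e^s-1-s\ge\frac13\min(|s|,s^2)$ yields
\[
\Phi-\Delta\Phi_x=\Phi_x\,\frac{e^{k\Delta}-1-k\Delta}{k}\ge\tfrac13\Phi_x\min(|\Delta|,\Delta^2).
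\]
Since $g_y-\lambda\le-6C$, the drift \eqref{drift} is nonpositive.

The lower bound in (iii) follows from (ii), because $\psi_{a_0}(x)\le x$ for $a_0<0$ and $\psi_a(x)\ge x-Kx^2$ on $[-M,M]$. The upper bound is the lower bound for the generator $-g(t,-y,-z)$, whose adjoint process at $-\xi$ is again $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
The function $u\mapsto\psi_a(h(\psi_b^{-1}(u)))$ has derivative $e^{ah(x)-bx}h_x(x)$ at $u=\psi_b(x)$. By \eqref{hcond} it is convex on $[\psi_b(X),\psi_b(Y)]$. In view of \eqref{shift}, its tangent inequality reads
\begin{equation}\label{htan}
\psi_a(h(x')-h(x))\ge h_x(x)\psi_b(x'-x),\qquad x,x'\in[X,Y].
\end{equation}
Together with \eqref{tangent}, this gives constants $a_0,b_0$ such that, for all $\xi,\xi^*\in U$,
\begin{equation}\label{two}
\begin{aligned}
\psi_{a_0}(J(\xi)-J(\xi^*))&\ge E[n(T)h_x(\xi^*)\psi_b(\xi-\xi^*)],\\
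\psi_{b_0}(\cE_g[\xi]-\cE_g[\xi^*])&\ge E[m(T)\psi_b(\xi-\xi^*)],
\end{aligned}
\end{equation}
where $n$ and $m$ are the adjoint processes associated with $\xi^*$.

Let $(\xi_k)$ be a minimizing sequence. Along a subsequence, $\psi_b(\xi_k)$ converges weak$^*$ in $L^\infty$, and the limit equals $\psi_b(\xi^*)$ for some $\xi^*\in U$. By \eqref{shift}, $\psi_b(\xi_k-\xi^*)\to0$ weak$^*$. Hence both right-hand sides in \eqref{two} tend to zero for $\xi=\xi_k$, so $\xi^*$ is feasible and optimal.

Next, let $\xi^*$ be critical and $\xi$ feasible. Since $\psi_b(\xi-\xi^*)$ has the sign of $\xi-\xi^*$, Definition \ref{crt} and \eqref{two} give
\[
\psi_{a_0}(J(\xi)-J(\xi^*))\ge-vE[m(T)\psi_b(\xi-\xi^*)]\ge-v\,\psi_{b_0}(\cE_g[\xi]-\cE_g[\xi^*])\ge0 .
\]
Thus $\xi^*$ is optimal. If \eqref{hcond} is strict, then \eqref{htan} is strict for $x'\ne x$, and $J(\xi)>J(\xi^*)$ unless $\xi=\xi^*$.

Finally, let $\xi^*$ be a local solution. By Lemma \ref{exp}(iii), the derivatives of $J$ and $\cE_g$ in the direction $\xi-\xi^*$ are
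\[
A_1(\xi)=E[n(T)h_x(\xi^*)(\xi-\xi^*)],\qquad A_2(\xi)=E[m(T)(\xi-\xi^*)].
\]
If the constraint is slack, then $A_1\ge0$ on $U$ and we take $v=0$. Otherwise the convex set $(A_1,A_2)(U)$ misses the open negative quadrant. Hence $h_1A_1+h_2A_2\ge0$ on $U$ for some $h_1,h_2\ge0$, not both zero. As $\xi^*\ne X$, we have $A_2(X)<0$, which forces $h_1>0$. So \eqref{VI} holds with $v=h_2/h_1$.
\end{proof}

\subsection{The exact criterion}
We now restrict ourselves to the following generators.

\begin{assumption}\label{Ahom}
The functions $f,g:\R^d\to\R$ depend only on $z$, vanish at $0$, and have $C$-Lipschitz gradients.
\end{assumption}

By a \emph{shortfall problem} we mean \eqref{P} with $h(x)=H-x$ for some $H\in L^\infty(\cF_T)$.

\begin{theorem}\label{sharp}
Under Assumption \ref{Ahom}, the following are equivalent.
\begin{enumerate}
\item[(a)] $c(f)+c(g)\ge0$.
\item[(b)] For every $T$ and every shortfall problem, each critical point is optimal.
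\item[(c)] For every $T$ and every shortfall problem, each local solution is optimal.
\end{enumerate}
More precisely, if (a) fails, there is $T_0\ge0$ such that for every $T>T_0$ some shortfall problem has a critical point that is a strict local solution and is not optimal. One can take $T_0=0$ if $d=1$, or if one of the generators is linear or uniformly convex.
\end{theorem}

The proof needs some notation and four lemmas. Write $g_1=f$ and $g_2=g$, and put
\[
R_i(\zeta,w)=g_i(\zeta+w)-g_i(\zeta)-\nabla g_i(\zeta)\cdot w,\qquad D_i(\zeta;w)=\limsup_{\epsilon\to0}\,2\epsilon^{-2}R_i(\zeta,\epsilon w),
\]
where $\epsilon$ takes both signs. Then $D_i(\zeta;sw)=s^2D_i(\zeta;w)$ for $s\in\R$. Both $F=2R_i(\zeta,\cdot)$ and $F=D_i(\zeta;\cdot)$ satisfy
\begin{equation}\label{lip}
F(0)=0,\qquad|F(w)-F(w')|\le C(|w|+|w'|)|w-w'| .
\end{equation}
The gradient $\nabla g_i$ is differentiable almost everywhere, and at such points $D_i(\zeta;\cdot)$ is the Hessian form. The number $c(g_i)$ is the infimum of the smallest eigenvalue of the Hessian over these points.

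With a \emph{pair} $(\zeta_1,\zeta_2)\in\R^d\times\R^d$ we associate the vector $\theta=\nabla g(\zeta_2)-\nabla f(\zeta_1)$. Let $\theta_0$ be the infimum of $|\theta|$ over all pairs. A \emph{control} is a progressively measurable process $(z_1,z_2)$ that takes finitely many pairs as values. It will serve as the $z$-component of the two BSDEs at the critical point.

Given a control, let $Q_i$ be the Girsanov measure under which $W^i=W-\int\nabla g_i(z_i)\,dt$ is a Brownian motion, and let $E_i$ be its expectation. Denote the density processes of $Q_1$ and $Q_2$ by $n$ and $m$. For $v>0$ put $L_t=\log(vm(t)/n(t))$. Then
\begin{equation}\label{L}
dL_t=\theta_t\,dW^1_t-\tfrac12|\theta_t|^2dt=\theta_t\,dW^2_t+\tfrac12|\theta_t|^2dt,\qquad\frac{dQ_1}{dQ_2}\Big|_{\cF_t}=ve^{-L_t}.
\end{equation}
Let $\cI_i$ be the $g$-expectation with generator $w\mapsto g_i(z_i(t)+w)-g_i(z_i(t))$. This generator satisfies Assumption \ref{Ag} and vanishes at $w=0$. Hence $\cI_i$ is monotone and $1$-Lipschitz for $\|\cdot\|_\infty$. If $\sigma$ is a stopping time, its value at an $\cF_\sigma$-measurable variable depends only on the control up to $\sigma$.

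\begin{lemma}\label{reduce}
Suppose there are a control, numbers $v,\delta>0$ and $\eta\in L^\infty(\cF_T)$ such that
\begin{equation}\label{goal}
L_T\sgn\eta\ge\delta\ \text{ on }\{\eta\ne0\},\qquad\cI_1[-\eta]<0,\qquad\cI_2[\eta]<0 .
\end{equation}
Then some shortfall problem has a critical point that is a strict local solution and is not optimal.
\end{lemma}

\begin{proof}
Let $y_i(t)=-\int_0^tg_i(z_i)\,ds+\int_0^tz_i\,dW$ and $\sigma_k=\inf\{t:|y_1(t)|+|y_2(t)|\ge k\}\wedge T$. By Lemma \ref{exp}, we can fix $k$ so large that $\bar\eta=\eta I_{\{\sigma_k=T\}}$ still satisfies \eqref{goal}. Set
\[
\xi^*=y_2(\sigma_k),\quad H=y_1(\sigma_k)+\xi^*,\quad X=\xi^*-\bar\eta^-,\quad Y=\xi^*+\bar\eta^+,\quad\pi_0=0 .
\]
The BSDEs with terminal values $H-\xi^*$ and $\xi^*$ are solved by $(y_i(\cdot\wedge\sigma_k),z_iI_{[0,\sigma_k]})$, so $J(\xi^*)=\cE_g[\xi^*]=0$. Since $\bar\eta$ is $\cF_{\sigma_k}$-measurable, adding the solutions that define $\cI_1[-\bar\eta]$ and $\cI_2[\bar\eta]$ gives
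\[
J(\xi^*+\bar\eta)=\cI_1[-\bar\eta]<0,\qquad\cE_g[\xi^*+\bar\eta]=\cI_2[\bar\eta]<0 .
\]
Thus $\xi^*$ is not optimal. These inequalities also show that $\bar\eta$ takes both signs, so $\cE_g[X]<\pi_0<\cE_g[Y]$.

On $\{X<Y\}$ we have $\sigma_k=T$, so the adjoint processes associated with $\xi^*$ agree there with $n$ and $m$. The sign condition in \eqref{goal} then says that $\xi^*$ is critical. It also gives $|vm(T)-n(T)|\ge\tanh(\delta/2)(vm(T)+n(T))$ on $\{X<Y\}$. If $\xi^*+\eta'$ is feasible and $\|\eta'\|_\infty\le1$, Lemma \ref{exp}(iii) yields
\[
J(\xi^*+\eta')\ge J(\xi^*+\eta')+v\cE_g[\xi^*+\eta']\ge E\big[(vm(T)+n(T))\,|\eta'|\,(\tanh(\delta/2)-K|\eta'|)\big].
\]
The last term is positive if $\eta'\neq0$ is small enough.
\end{proof}

Condition \eqref{goal} is unchanged when $(f,g,v,\eta)$ is replaced by $(g,f,1/v,-\eta)$ and the components of the control are exchanged. We may therefore interchange the generators when proving it.

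For bounded $\eta$, write $\eta=E_i[\eta]+\int_0^T\hat z\,dW^i$ and define the second variation
\[
S_i(\eta)=E_i\int_0^TD_i(z_i(t);\hat z(t))\,dt .
\]
It is even in $\eta$. By \eqref{lip}, with norms taken in $L^2(Q_i)$,
\begin{equation}\label{Slip}
|S_i(\eta)-S_i(\eta')|\le C(\|\eta\|+\|\eta'\|)\|\eta-\eta'\| .
\end{equation}
Suppose the control equals $(\zeta_1,\zeta_2)$ on $(s,s']$, and $\eta$ depends only on $\cF_s$ and on the increments of $e\cdot W$ over $[s,s']$, where $|e|=1$. Then $\hat z$ is parallel to $e$ on $(s,s']$ and vanishes afterwards. Hence
\begin{equation}\label{split}
S_i(\eta)=S_i(M)+D_i(\zeta_i;e)\,E_i[(\eta-M)^2],\qquad M=E_i[\eta|\cF_s].
\end{equation}

\begin{lemma}\label{second}
Fix a control, $v>0$, a stopping time $\sigma\le T$ and a non-null event $B\in\cF_\sigma$ on which $L_\sigma$ is bounded. Let $\eta,\gamma\in L^\infty(\cF_\sigma)$ be such that $\eta=0$ off $B$, $E_2[\eta]=0$ and
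\[
S_1(e^{L_\sigma}\eta)+vS_2(\eta)+2E_1[\gamma\eta^2]<0 .
\]
Then there is $V\in L^\infty(\cF_\sigma)$, vanishing off $B$ and of arbitrarily small norm, such that
\[
\cI_1[-e^{L_\sigma}V+\gamma V^2]<0,\qquad\cI_2[V]<0 .
\]
\end{lemma}

\begin{proof}
We first show that for all bounded $\eta$ and $\eta'$, as $\epsilon\downarrow0$,
\begin{equation}\label{taylor}
\cI_i[\epsilon\eta+\epsilon^2\eta']\le\epsilon E_i[\eta]+\epsilon^2\big(E_i[\eta']+\tfrac12S_i(\eta)\big)+o(\epsilon^2).
\end{equation}
The solution $(\Delta,w)$ that defines the left-hand side satisfies $d\Delta=-R_i(z_i,w)\,dt+w\,dW^i$, and $\|\Delta\|_{\mathcal S^\infty}=O(\epsilon)$ by comparison. It\^o's formula for $\Delta^2$ and the bound $|R_i|\le\frac C2|w|^2$ give $E_i\int_0^T|w|^2dt=O(\epsilon^2)$. It\^o's formula for $(\Delta_t-\epsilon E_i[\eta|\cF_t])^2$ then gives $E_i\int_0^T|w-\epsilon\hat z|^2dt=O(\epsilon^3)$. By \eqref{lip},
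\[
\Delta_0=E_i[\epsilon\eta+\epsilon^2\eta']+E_i\int_0^TR_i(z_i,\epsilon\hat z)\,dt+O(\epsilon^{5/2}).
\]
Since $\epsilon^{-2}|R_i(z_i,\epsilon\hat z)|\le\frac C2|\hat z|^2$, Fatou's lemma proves \eqref{taylor}.

Now take $V=\epsilon\eta+\epsilon^2\mu I_B$ with $\mu\in\R$. By \eqref{L}, $E_1[e^{L_\sigma}V]=vE_2[V]$, so \eqref{taylor} gives
\begin{align*}
\cI_1[-e^{L_\sigma}V+\gamma V^2]&\le\epsilon^2\big(-v\mu Q_2(B)+\tfrac12S_1(e^{L_\sigma}\eta)+E_1[\gamma\eta^2]\big)+o(\epsilon^2),\\
\cI_2[V]&\le\epsilon^2\big(\mu Q_2(B)+\tfrac12S_2(\eta)\big)+o(\epsilon^2).
\end{align*}
By hypothesis, some $\mu$ makes both brackets negative.
\end{proof}

The next lemma bounds the cost of restricting a perturbation to a later event.

\begin{lemma}\label{restrict}
Let $\sigma\le T$ be a stopping time and $\kappa>0$. Suppose $R_i(z_i(t),w)\le\frac\kappa2|w|^2$ for all $w$ and all $t>\sigma$; this always holds for $\kappa=C$. Let $V\in L^\infty(\cF_\sigma)$, $A\in\cF_T$ and $q_i=Q_i(A|\cF_\sigma)$. Then
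\[
\cI_i[VI_A]\le\cI_i\big[q_iV+\tfrac\kappa2e^{\kappa|V|}(1-q_i)V^2\big].
\]
If $|L_T|\le3\delta$ on $A$, then also $e^{L_\sigma-3\delta}q_2\le q_1\le e^{L_\sigma+3\delta}q_2$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the solution that defines $\cI_i[VI_A]$. By It\^o's formula, $e^{\kappa\Delta}$ is a $Q_i$-submartingale after $\sigma$. Using $e^s\le1+s+\frac12s^2e^{|s|}$, we get
\[
\Delta_\sigma\le q_iV+\kappa^{-1}\log E_i\big[e^{\kappa V(I_A-q_i)}\big|\cF_\sigma\big]\le q_iV+\tfrac\kappa2e^{\kappa|V|}q_i(1-q_i)V^2 .
\]
Since $\cI_i[VI_A]=\cI_i[\Delta_\sigma]$, the first claim follows. The second follows from $q_1=E_2[e^{L_\sigma-L_T}I_A|\cF_\sigma]$.
\end{proof}

By \eqref{L}, the process $L$ responds only to the Brownian component in the direction $\theta$. We therefore need pairs at which the curvature in this particular direction is small.

\begin{lemma}\label{geom}
Let $\kappa>0$.
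\begin{enumerate}
\item[(i)] If $\nabla f(\zeta_1)$ is not in the closure of $\nabla g(\R^d)$, there is $\zeta_2$ with $D_2(\zeta_2;\theta)\le\kappa|\theta|^2$.
\item[(ii)] If $\theta_0>0$, there is a pair with $|\theta|\le2\theta_0$ and $D_i(\zeta_i;\theta)\le\kappa|\theta|^2$ for $i=1,2$.
\item[(iii)] If $c(f)+c(g)<0$ then, after interchanging $f$ and $g$ if necessary, there is a pair with $\theta\ne0$ and $D_1(\zeta_1;\theta/|\theta|)+c(g)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For small $s>0$, choose $\zeta_2$ such that $|\theta|^2$ is within $s^2$ of its infimum over $\zeta_2$, which is positive. Put $u=\nabla g(\zeta_2)-\nabla g(\zeta_2-s\theta)$. Then $|u|\le Cs|\theta|$ and $|\theta-u|^2\ge|\theta|^2-s^2$. The function $t\mapsto g(\zeta_2-t\theta)$ has a Lipschitz derivative, so
\[
\int_0^sD_2(\zeta_2-t\theta;\theta)\,dt=\theta\cdot u\le\tfrac12s^2(1+C^2|\theta|^2).
\]
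Hence $D_2(\zeta_2-t\theta;\theta)\le\frac s2(1+C^2|\theta|^2)$ for some $t\in[0,s]$. Replacing $\zeta_2$ by $\zeta_2-t\theta$ changes $\theta$ by $O(s)$. By \eqref{lip}, the claim holds for small $s$.

(ii) Start from a pair with $|\theta|^2\le\theta_0^2+s^2$. Apply the argument of (i) to each component while the other stays at its starting value, and then make both replacements.

(iii) We may assume $c(f)<0$. Suppose some $\nabla f(\zeta_1)$ lies outside the closure of $\nabla g(\R^d)$. Then (i) with $\kappa<-c(f)$ gives the claim, with the generators interchanged.

Otherwise, choose a point $\zeta_1$ at which $\nabla f$ is differentiable and the Hessian has a unit eigenvector $e$ with eigenvalue $\lambda<\min(0,-c(g))$. For $t>0$, choose $\zeta_2$ with $|\nabla g(\zeta_2)-\nabla f(\zeta_1+te)|\le t^2$. Then $\theta=t\lambda e+o(t)$, so $D_1(\zeta_1;\theta/|\theta|)\to\lambda$ as $t\to0$.
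\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
For $h(x)=H-x$, condition \eqref{hcond} reads $a+b\ge0$. Hence (a) implies (b) and (c), by Theorem \ref{suff} and Lemma \ref{exp}(i). Assume now that $c(f)+c(g)<0$. By Lemma \ref{reduce}, it suffices to establish \eqref{goal}. For a random variable $V$ and $\delta>0$, we write
\[
A(V,\delta)=\{\delta\le L_T\sgn V\le3\delta\}.
\]

\smallskip
\noindent\emph{Case} 1: $\theta_0=0$.

\emph{Step} 1. Take $(\zeta_1,\zeta_2)$ from Lemma \ref{geom}(iii) and put $a'=D_1(\zeta_1;\theta/|\theta|)$. Choose $\bar\zeta$ and a unit vector $e$ such that $b'=D_2(\bar\zeta;e)$ satisfies $a'+b'<0$. Fix $t_1>0$, and use the control $(0,\bar\zeta)$ on $[0,t_1]$ and $(\zeta_1,\zeta_2)$ afterwards. For $t_2>t_1$, define
\[
\chi=\sgn(e\cdot W^2_{t_1}),\quad\sigma=\inf\{t\ge t_1:L_t=0\}\wedge t_2,\quad B=\{L_\sigma=0\},\quad\eta=(\chi-E_2[\chi|B])I_B .
\]
As $v\to0$, we have $Q_2(L_{t_1}<0)\to1$. After $t_1$, the process $L$ is under $Q_2$ a scaled Brownian motion with positive drift. We can thus choose $t_2=t_2(v)$ so that $Q_2(B)\to1$. Then $E_2[(\eta-\chi)^2]\to0$, and \eqref{Slip} and \eqref{split} give
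\[
S_2(\eta)=b'+o(1).
\]
Since $L_\sigma=0$ on $B$, we have $e^{L_\sigma}\eta=\eta$ and $E_1[\eta^2]=vE_2[\eta^2]=v(1+o(1))$. Moreover, $M=E_1[\eta|\cF_{t_1}]$ satisfies
\[
|M|\le2Q_1(B|\cF_{t_1})\le2E_1[e^{L_\sigma}|\cF_{t_1}]=2e^{L_{t_1}},
\]
so $E_1[M^2]=O(v^2)$. After $t_1$, the variable $\eta$ depends only on the increments of $\theta\cdot W$. Therefore \eqref{split} gives $S_1(\eta)=v(a'+o(1))$, and
\[
S_1(\eta)+vS_2(\eta)=v\,(a'+b'+o(1))<0
\]
for small $v$. Fix such a $v$. Lemma \ref{second} with $\gamma=0$ provides $V\in L^\infty(\cF_\sigma)$, vanishing off $\{L_\sigma=0\}$, with $\cI_1[-V]<0$ and $\cI_2[V]<0$.

\emph{Step} 2. Let $T>T_0:=t_2$ and $\delta>0$. Keep the control until $L$ first reaches $2\delta\sgn V$ after $\sigma$. Then switch to a pair with $|\theta|\le\delta^2$, which exists because $\theta_0=0$. Put $A=A(V,\delta)$ and let $\delta\to0$.

On $\{V\neq0\}$, the process $L$ starts from $0$ at time $\sigma\le t_2$, so it reaches the level before $T$ with conditional probability tending to one. Afterwards it moves by $O(\delta^2)$ in probability. Both statements hold under $Q_1$ and under $Q_2$, so $Q_i(A|\cF_\sigma)\to1$ uniformly on $\{V\ne0\}$. The control up to $\sigma$ does not depend on $\delta$. By Lemma \ref{restrict}, $VI_A$ satisfies \eqref{goal} for small $\delta$.

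\emph{Step} 3. We show that $t_2$ can be arbitrarily small in the cases listed in the theorem. If one generator, say $g$, is uniformly convex, then $\nabla g$ is onto. Choose $\zeta_1$ and a unit vector $e'$ with $D_1(\zeta_1;e')+c(g)<0$, and choose $\zeta_2$ so that $\theta=se'$. For fixed $t_1<t_2$, we obtain $Q_2(B)\to1$ by letting $s=s(v)$ grow. The estimates of Step 1 do not depend on $s$.

If $d=1$ or one generator is linear, there are a pair $(\bar\zeta_1,\bar\zeta_2)$ and a unit vector $e$ with $D_1(\bar\zeta_1;e)+D_2(\bar\zeta_2;e)<0$. In Step 1, use this pair on $[0,t_1]$, take $v=1$, fix $t_2$ and let $t_1\to0$. Then $Q_i(B)\to1$ and $E_i[\chi]\to0$ for $i=1,2$. By \eqref{Slip} and \eqref{split}, $S_i(\eta)\to D_i(\bar\zeta_i;e)$, so Lemma \ref{second} applies again.

\smallskip
\noindent\emph{Case} 2: $\theta_0>0$.

Now $L$ cannot be held near a level, and we must steer its terminal value. The argument works for every $T$. We may assume $c(g)<0$, and we choose $\bar\zeta$ and a unit vector $e$ with $D_2(\bar\zeta;e)<0$. Use the control $(0,\bar\zeta)$ up to $t_1=T/2$, define $\chi$ as before, and put
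\[
B_0=\{|L_{t_1}-\log v|\le k\},\qquad\eta_0=(\chi-E_2[\chi|B_0])I_{B_0}.
\]
These do not depend on $v$. Fix $k$ so large that $S_2(\eta_0)<0$. Since $S_1(e^{L_{t_1}}\eta_0)=O(v^2)$, we can then fix $v$ so small that
\[
\Sigma:=S_1(e^{L_{t_1}}\eta_0)+vS_2(\eta_0)<0 .
\]

\smallskip
\noindent\emph{Case} 2a: \emph{both gradients are bounded.} Lemma \ref{second} gives $V\in L^\infty(\cF_{t_1})$, vanishing off $B_0$, with $\cI_1[-e^{L_{t_1}}V]<0$ and $\cI_2[V]<0$. For $\kappa>0$, let $\zeta_i$ maximize $g_i-\frac\kappa2|\cdot|^2$. Then $R_i(\zeta_i,w)\le\frac\kappa2|w|^2$ for all $w$. Use this pair after $t_1$, and put $A=A(V,\delta)$ and $q_i=Q_i(A|\cF_{t_1})$.

The numbers $|\theta|$ are bounded and bounded away from zero, and $L_{t_1}$ is bounded on $B_0$. Hence, on $\{V\ne0\}$, $q_2$ has a positive lower bound that depends on $\delta$ but not on $\kappa$. Set $\eta=VI_A/q_2$ on $\{V\neq0\}$ and $\eta=0$ elsewhere. Lemma \ref{restrict} gives
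\[
\limsup_{\kappa\to0}\cI_2[\eta]\le\cI_2[V],\qquad\limsup_{\kappa\to0}\cI_1[-\eta]\le\cI_1[-e^{L_{t_1}}V]+O(\delta).
\]
Choosing first $\delta$ and then $\kappa$ small proves \eqref{goal}.

\smallskip
\noindent\emph{Case} 2b: \emph{one gradient is unbounded.} After $t_1$, use a pair from Lemma \ref{geom}(ii). For $\rho\in(0,1)$, put
\[
B=\{-1\le L_T\le-\rho\},\qquad\Gamma=E_2\big[I_B/|L_T|\,\big|\,\cF_{t_1}\big],\qquad\eta=\frac{\eta_0I_B}{\Gamma|L_T|},\qquad\gamma=C|L_T|I_B .
\]
Since $\theta_0\le|\theta|\le2\theta_0$, on $B_0$ the conditional $Q_2$-density of $L_T$ is bounded below on $[-1,0]$ by some $c_0>0$ that does not depend on $\kappa$. Thus $\Gamma\ge c_0\log(1/\rho)$ on $B_0$, and $|\eta|\le K_\rho$ with $K_\rho$ independent of $\kappa$.

We have $E_2[\eta|\cF_{t_1}]=\eta_0$ and, by \eqref{L}, $E_1[e^{L_T}\eta|\cF_{t_1}]=e^{L_{t_1}}\eta_0$. Hence \eqref{split} gives
\[
S_1(e^{L_T}\eta)+vS_2(\eta)\le\Sigma+\kappa(1+v)K_\rho^2 .
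\]
Since $e^{-L_T}\le3$ on $B$ and $|\eta_0|\le2$, we also have
\[
E_1[\gamma\eta^2]\le3Cv\,E_2[\eta_0^2/\Gamma]\le\frac{12Cv}{c_0\log(1/\rho)} .
\]
Choose first $\rho$ and then $\kappa$ so small that Lemma \ref{second} applies with $\sigma=T$. It gives $V$, vanishing off $B$, with $e^{C|V|}\le2$ and
\[
\cI_1[-e^{L_T}V+C|L_T|V^2]<0,\qquad\cI_2[V]<0 .
\]
The variables $V_t=E_2[V|\cF_t]\,I_{\{-2\le L_t\le-\rho/2\}}$ are bounded by $\|V\|_\infty$ and converge almost surely to $V$ as $t\uparrow T$. By Lemma \ref{exp}, there is $\epsilon>0$ such that, for all $t<T$ close to $T$,
\begin{equation}\label{margin}
\cI_1[-e^{L_t}V_t+C|L_t|V_t^2]\le-\epsilon,\qquad\cI_2[V_t]\le-\epsilon .
\end{equation}

We now change the control after $t$, which does not affect \eqref{margin}. Fix $\delta<\rho/4$. Use a pair with $|\theta|\ge1/(T-t)$ until $L$ reaches $2\delta\sgn V_t$, and the pair $(0,0)$ afterwards. Put $A=A(V_t,\delta)$ and $q_i=Q_i(A|\cF_t)$.

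On $\{V_t\ne0\}$, the process $L$ starts below its target at a bounded distance. Its $Q_2$-drift is $\frac12|\theta|^2$, and $|\theta|^2(T-t)\to\infty$ as $t\uparrow T$. It therefore reaches the target before $T$ with probability tending to one, and its later displacement tends to zero in probability. So $q_2\to1$ uniformly on $\{V_t\neq0\}$, and $q_1=e^{L_t}+O(\delta)+o(1)$ there by Lemma \ref{restrict}. The same lemma, with the constant $C$, gives
\[
\cI_1[-V_tI_A]\le\cI_1[-q_1V_t+C(1-q_1)V_t^2],\qquad\cI_2[V_tI_A]\le\cI_2[q_2V_t+C(1-q_2)V_t^2].
\]
By \eqref{margin} and the inequality $1-e^{L_t}\le|L_t|$, both right-hand sides are at most $-\epsilon+O(\delta)+o(1)$. Hence $V_tI_A$ satisfies \eqref{goal} for small $\delta$ and $t$ close to $T$.
\end{proof}

\begin{remark}
For $d=1$, condition (a) holds exactly when $z\mapsto f(w-z)+g(z)$ is convex for every $w$. For $d=2$, take $f(r,s)=2s^2-r^2$ and $g(r,s)=2r^2$. Then all these sums are uniformly convex and $g$ is convex. Yet $c(f)+c(g)=-2$, so non-optimal strict local solutions occur. We do not know whether $T_0=0$ is possible for every pair that violates (a).
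\end{remark}

The construction also shows that \eqref{hcond} is the right condition for nonlinear costs.

\begin{proposition}\label{nonlin}
Let Assumption \ref{Ahom} hold with $c(g)>0$. Let $\ell\in C^2(\R)$ have bounded first and second derivatives, and suppose that at some point $x_0$
\[
\ell'<0,\qquad\ell''+c(f)\,\ell'^2-c(g)\,\ell'<0 .
\]
Then for every $T$ there is a problem \eqref{P} with $h(x)=H+\ell(x-G)$ and $G,H\in L^\infty(\cF_T)$ that has a critical point which is a strict local solution and is not optimal.
\end{proposition}

\begin{proof}
Let $q=-\ell'(x_0)$. Replacing $h$ by $h/q$ and $f$ by $f(q\,\cdot)/q$ divides $J$ by $q$ and preserves the hypothesis. So we may assume $q=1$. Choose a constant $\gamma>\ell''(x_0)/2$ with $2\gamma+c(f)+c(g)<0$. The function $\lambda(s)=\ell(x_0+s)-\ell(x_0)$ satisfies $\lambda(s)\le-s+\gamma s^2$ near $0$.

Since $\nabla g$ is onto, we are in Case 1, and Step 3 allows us to arrange $2\gamma+a'+b'<0$ with any $t_2<T$. As $E_1[\eta^2]=v(1+o(1))$ in Step 1, Lemma \ref{second} applies with this $\gamma$. It gives a small $V$ with $\cI_1[\lambda(V)]<0$ and $\cI_2[V]<0$. Because $\lambda(VI_A)=\lambda(V)I_A$, Step 2 yields \eqref{goal} with $\lambda(\eta)$ in place of $-\eta$.

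In the proof of Lemma \ref{reduce}, take $G=\xi^*-x_0$ and $H=y_1(\sigma_k)-\ell(x_0)$. Then $h(\xi^*+s)=y_1(\sigma_k)+\lambda(s)$ with $\lambda(s)=-s+O(s^2)$, and that proof applies with a larger constant $K$.
\end{proof}

\section{Applications}

\subsection{Partial hedging under a nonlinear pricing rule}
Let $H\ge0$ be a bounded claim, and consider \eqref{P} with $h(x)=H-x$, $X=0$ and $Y=H$. In \cite[Section 3.1]{LSX} the pricing generator $g$ is linear and $f$ is convex. A uniformly convex pricing generator leaves room for non-convex risk measures.

\begin{proposition}\label{hedge}
Let $f$ and $g$ satisfy Assumption \ref{Ag}, be independent of $y$, and satisfy $c(f)+c(g)\ge0$. Then an optimal partial hedge exists. A claim $\xi\in U$ is optimal if and only if $\cE_g[\xi]=\pi_0$ and, for some $v>0$,
\[
\xi=H\ \text{ on }\{n(T)>vm(T)\},\qquad\xi=0\ \text{ on }\{n(T)<vm(T)\},
\]
where $n$ and $m$ are the adjoint processes associated with $\xi$. The optimal hedge is unique if $c(f)+c(g)>0$.
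\end{proposition}

\begin{proof}
Apply Theorem \ref{suff}. The value $v=0$ would force $\xi=H$, which is not feasible.
\end{proof}

\subsection{Fundraising with a non-convex cost criterion}
After a change of sign, the fundraising problem of \cite[Section 3.2]{LSX} is \eqref{P} with $X=-K$, $Y=0$, a linear generator $g$, and $h=-u$ for a utility function $u$. If $f$ has exponent $a$, condition \eqref{hcond} becomes
\[
-u''+a\,(u')^2\ge0\qquad\text{on }[-K,0].
\]
Here the curvature of the utility compensates for the non-convexity of $f$. For $u(x)=\log(w+x)$ with $w>K$, an optimal claim exists and is characterized by Definition \ref{crt} whenever $f$ is independent of $y$ and $c(f)\ge-1$.

\subsection{Neyman--Pearson lemma for non-convex $g$-probabilities}
A randomized test is an $\cF_T$-measurable variable $\xi$ with values in $[0,1]$. Given a level $\pi_0\in(0,1)$, we minimize $\cE_f[1-\xi]$ subject to $\cE_g[\xi]\le\pi_0$, for generators that vanish at $z=0$. Proposition \ref{hedge} with $H=1$ is a Neyman--Pearson lemma for this problem, including existence and sufficiency.

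For example, let $f(z)=\mu\cdot z+\gamma|z|^2$ and $g(z)=\nu\cdot z+\beta|z|^2$ with $\gamma+\beta>0$. One of $\gamma$ and $\beta$ may be negative. Solving the adjoint equations shows that $n(T)/m(T)$ is a constant multiple of $\exp((\mu-\nu)\cdot W_T-2(\gamma+\beta)\xi)$. The unique optimal test is therefore
\[
\xi^*=\Big(k+\frac{(\mu-\nu)\cdot W_T}{2(\gamma+\beta)}\Big)^+\wedge1,
\]
where $k$ is determined by $\cE_g[\xi^*]=\pi_0$. For $\mu=\nu=0$ this is the constant $\pi_0$. In particular, among the tests listed in \cite[Proposition 3.3]{LSX}, only the constant one is optimal.

No weaker condition on the numbers $c(f)$ and $c(g)$ guarantees that an optimal test exists.

\begin{proposition}
Let $a+b<0$, $f(z)=\frac a2|z|^2$ and $g(z)=\frac b2|z|^2+\sqrt{1+|z|^2}-1$. Then $c(f)=a$ and $c(g)=b$, and there is no optimal test for any $T>0$ and any $\pi_0\in(0,1)$.
\end{proposition}

\begin{proof}
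The function $g_0(z)=\sqrt{1+|z|^2}-1$ is convex and Lipschitz, so $c(g)=b$. Let $\xi$ be a test, and let $(y,z)$ solve the BSDE with generator $g$ and terminal value $\xi$. By It\^o's formula,
\[
\psi_a(\cE_f[1-\xi])=E[\psi_a(1-\xi)],\qquad\psi_b(\cE_g[\xi])=E[\psi_b(\xi)]+E\int_0^Te^{by}g_0(z)\,dt .
\]
Since $a+b<0$, the map $u\mapsto\psi_a(1-\psi_b^{-1}(u))$ is strictly concave. Thus $\psi_a(1-x)\ge\psi_a(1)(1-\psi_b(x)/\psi_b(1))$ on $[0,1]$, with equality only at the endpoints. With $p_0=\psi_b(\pi_0)/\psi_b(1)$, every feasible test satisfies
\[
\psi_a(\cE_f[1-\xi])\ge\psi_a(1)(1-p_0).
\]
Equality would require $\xi\in\{0,1\}$, $z=0$ and $\cE_g[\xi]=\pi_0$. The last two conditions give $\xi=\pi_0$, which contradicts the first.

On the other hand, let $p\in(0,p_0)$, and let $\xi=I_A$, where $P(A)=p$ and $A$ depends only on $W_T-W_{T-\tau}$. Then $y(T-\tau)$ is deterministic, so $z=0$ before $T-\tau$. Since $g_0(z)\le|z|$ and the BMO norm of $z$ is bounded uniformly in $\tau$, we get $E\int_0^Te^{by}g_0(z)\,dt=O(\sqrt\tau)$. The test is therefore feasible for small $\tau$, and $\psi_a(\cE_f[1-\xi])=\psi_a(1)(1-p)$. Letting $p\uparrow p_0$ shows that the lower bound is the infimum.
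\end{proof}

\subsection{Risk measures without cash-additivity}
A generator that is convex in $(y,z)$ and vanishes at $z=0$ cannot depend on $y$; compare Jiang \cite{J}. Theorem \ref{suff} has no such limitation, by Lemma \ref{exp}(ii). For the generators considered in \cite[Section 3.4]{LSX}, better exponents can be computed directly.

\begin{proposition}
Let $f=a_1y+b_1|z|^2$ and $g=a_2y+b_2|z|^2$ with real constants $a_i,b_i$. Then Theorem \ref{suff} applies with
\[
a=\min(2b_1,2b_1e^{a_1T}),\qquad b=\min(2b_2,2b_2e^{a_2T}).
\]
In particular, if $a+b\ge0$, every shortfall problem has an optimal solution and all its critical points are optimal.
\end{proposition}

\begin{proof}
For $f$, we have $R=b_1|w|^2$ in \eqref{drift}. Take $\lambda=a_1$ and $a(t)=ae^{a_1(t-T)}$. The first term of the drift vanishes, and the second is nonpositive because $a(t)\le2b_1$ on $[0,T]$. Hence $a$ is an exponent of $f$. The same argument applies to $g$.
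\end{proof}

\end{document}
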